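# A short proof of discrete convexity in an optimal fleet mix problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fleet mix model of Cambini and Riccardi, with integer demands and capacities and nonnegative linear costs, the optimized cost is a discrete convex function of the number of internal technicians. A short proof of this theorem is given, under the original assumptions, by writing the cost as a linear term plus a nonnegative combination of positive parts. The same formula yields an explicit optimal fleet. Finally, an example shows that the multivariable optimality theorem of the same report fails if its cone is the usual convex cone.

**Keywords** Discrete convexity, integer programming, fleet mix.
**AMS Math. Subj. Class.** 90C10, 90C90.
**JEL Class. Syst.** C61.

## 1 Introduction

A firm facing a variable daily demand must decide how many technicians to employ, how much work to buy from outside, and how much to leave undone at a penalty. These quantities are integers, and minimizing a convex cost over some integer variables need not leave a convex function of the others.

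Cambini and Riccardi [1] studied such a model under a quality of service constraint. They proved that the cost obtained by optimizing the external work is discrete convex in the number of internal technicians [1, Theorem 4.2]. We take this as the main theorem of their report, since it concludes their analysis and justifies their algorithm. Their proof computes second differences in thirteen cases and subcases.

The aim of this paper is to prove the theorem, for the same model, without computing any second difference. One observation suffices: the prescribed external work never exceeds the shortage, so the unfulfilled calls are exactly the shortage minus the external work. Substituting this in the cost makes its convexity visible.

Section 3 contains the whole proof, which uses no result of [1] or of discrete convex analysis. Section 4, which the proof does not need, solves the model explicitly and discusses the other optimality theorem of [1].

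## 2 Discrete convex functions

### 2.1 Earlier work

Convexity on the integer lattice has been developed by Favati and Tardella [4], Murota [7] and Yüceer [9], among others. This theory offers a second route to the theorem. The optimal daily cost is an integer infimal convolution of an outsourcing cost and a penalty cost, and such convolutions preserve single variable discrete convexity (see Moriguchi and Murota [6, Section 1]). That route moves the work into the convolution theorem, which is avoided here.

Expressing a shortage cost through positive parts is a standard device in newsvendor models. Rules balancing owned against hired capacity go back to Kirby [5] and Wyatt [8]. Neither idea is claimed as new; the contribution is formula (3.4) and the resulting proof. A later version [2] of the report and a sequel [3] have appeared. Their texts were not available for this work, so all comparisons refer to [1].

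### 2.2 Definition and notation

We write $\mathbb N=\{0,1,2,\dots\}$ and $a^+=\max\{0,a\}$. For one variable, the definition in [1] reads as follows.

**Definition 2.1** Let $X$ be a set of consecutive integers. A function $g:X\to\mathbb R$ is *discrete convex* if
$$g(x)+g(x+2)\ge 2g(x+1)\qquad\text{whenever } x,\,x+2\in X .$$

**Remark 2.1** The restriction to $X$ of a convex function on $\mathbb R$ is discrete convex, because $x+1$ is the midpoint of $x$ and $x+2$.

## 3 Convexity in the fleet mix problem

We first recall the model, then compute its reduced cost, and finally read off the convexity.

### 3.1 The integer programming model

**Definition 3.1** ([1, Definition 4.1]) The data are:

- $I$, the number of working days;
- $m_i,M_i\in\mathbb N$, with $m_i\le M_i$, the minimum and maximum estimates of the calls on day $i$;
- $\beta$, the positive integer number of calls an internal technician handles per day ($\beta_x$ in [1]);
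- $p,c_z,c_w\ge0$, the daily wage, the cost of an outsourced call and the penalty for an unfulfilled call;
- $\rho\in[0,1]$, the service parameter.

The variables are the number $x\in\mathbb N$ of internal technicians and the external work $z\in\mathbb N^I$. Problem $P$ is to minimize
$$f(x,z)=Ipx+\sum_{i=1}^I\Big[c_z z_i+c_w\,(M_i-\beta x-z_i)^+\Big]\tag{3.1}$$
over the set $S$ of pairs $(x,z)$ such that $\beta x+z_i\ge M_i-\rho(M_i-m_i)$ for all $i$.

### 3.2 The reduced cost in closed form

Let us set
$$r_i=\lfloor\rho(M_i-m_i)\rfloor\ge0,\qquad c=\min\{c_z,c_w\}.$$
Since $M_i-\beta x-z_i$ is an integer, a pair $(x,z)\in\mathbb N\times\mathbb N^I$ belongs to $S$ exactly when
$$z_i\ge(M_i-r_i-\beta x)^+\qquad\text{for all } i.\tag{3.2}$$
As in [1, (4.4)–(4.6)], the reduced cost is $\varphi(x)=f(x,\hat z(x))$, where
$$\hat z_i(x)=\begin{cases}(M_i-\beta x)^+&\text{if } c_z<c_w,\\ (M_i-r_i-\beta x)^+&\text{if } c_z\ge c_w.\end{cases}\tag{3.3}$$

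**Theorem 3.1** *For the data of Definition 3.1 and all $x\in\mathbb N$,*
$$\varphi(x)=Ipx+\sum_{i=1}^I\Big[c\,(M_i-\beta x)^++(c_z-c)\,(M_i-r_i-\beta x)^+\Big].\tag{3.4}$$

*Proof* Fix $i$ and let $t=M_i-\beta x$ and $z=\hat z_i(x)$. Since $0\le z\le t^+$, we have $(t-z)^+=t^+-z$; indeed, both sides equal $t-z$ if $t>0$ and vanish otherwise. Hence the $i$-th summand of (3.1) is
$$c_w\,t^++(c_z-c_w)\,z .$$
By (3.3), this equals $c_z t^+$ if $c_z<c_w$, and $c_wt^++(c_z-c_w)(t-r_i)^+$ if $c_z\ge c_w$. In both cases it is the $i$-th summand of (3.4). □

The formula also recovers the optimality of $\hat z(x)$, which is Theorem 4.1 of [1]. This is not needed for the convexity of $\varphi$, but it shows that $\varphi$ is the right function to minimize.

**Corollary 3.1** *For all $x\in\mathbb N$, we have $(x,\hat z(x))\in S$ and $\varphi(x)=\min\{f(x,z):(x,z)\in S\}$.*

*Proof* The vector $\hat z(x)$ is integer and satisfies (3.2). Let $(x,z)\in S$, $t=M_i-\beta x$ and $u=(t-z_i)^+$. Then $z_i+u\ge t^+$, so by (3.2)
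$$c_zz_i+c_wu\;\ge\;c\,(z_i+u)+(c_z-c)z_i\;\ge\;c\,t^++(c_z-c)(t-r_i)^+ .$$
Summing over $i$ and adding $Ipx$ gives $f(x,z)\ge\varphi(x)$. □

**Remark 3.1** Formula (3.4) has a direct economic meaning. Each call beyond the internal capacity is charged the cheaper of the two prices. At most $r_i$ calls may be left unfulfilled on day $i$, so each further call must be outsourced and carries the surcharge $c_z-c$.

### 3.3 Discrete convexity of $\varphi$

The main theorem is now immediate.

**Theorem 3.2** ([1, Theorem 4.2]) *For the data of Definition 3.1, the function $\varphi$ is discrete convex on $\mathbb N$. In particular, it is discrete convex on the range $0\le x\le\bar M=\max_i\lceil M_i/\beta\rceil$ considered in [1].*

*Proof* Each positive part in (3.4) is a maximum of two affine functions of $x$, and the coefficients $c$ and $c_z-c$ are nonnegative. Thus the right side of (3.4) is convex on $\mathbb R$, and Remark 2.1 applies. □

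Integrality of the data is used only in (3.2) and in the feasibility of $\hat z(x)$. The next example shows that it cannot simply be dropped.

**Example 3.1** Take $I=1$, $m_1=M_1=1$, $p=0$ and $c_z=1$, and allow $\beta=1/2$. The least cost over the feasible integers $z_1$ is $1,1,0$ for $x=0,1,2$, and this sequence is not discrete convex. So the joint convexity of $f$ does not by itself explain the theorem.

## 4 Global optimality

In this section we use (3.4) to locate a global minimum of $P$, and then comment on functions of several variables.

### 4.1 The optimal number of internal technicians

The following is the classical critical fractile rule, applied to (3.4). For real $y$, let
$$G(y)=c\cdot\operatorname{card}\{i:M_i>y\}+(c_z-c)\cdot\operatorname{card}\{i:M_i-r_i>y\}.$$

**Theorem 4.1** *For the data of Definition 3.1, let $q$ be the least element of $\mathbb N$ such that $\beta G(q)\le Ip$. Let $x^*$ minimize $\varphi$ over $\{\lfloor q/\beta\rfloor,\lceil q/\beta\rceil\}$. Then $(x^*,\hat z(x^*))$ is an optimal solution of $P$.*

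*Proof* The function $G$ is nonincreasing, is constant on $[k,k+1)$ for each integer $k$, and vanishes at $\max_iM_i$. In particular, $q$ exists. The right side of (3.4) is continuous and piecewise linear in the real variable $x$, with right derivative $Ip-\beta G(\beta x)$. This derivative is negative for $0\le x<q/\beta$ and nonnegative for $x\ge q/\beta$. Hence $x^*$ minimizes $\varphi$ on $\mathbb N$, and Corollary 3.1 completes the proof. □

**Algorithm Structure**

1) Compute $c$ and the $r_i$, and sort the numbers $0$, $M_i$ and $M_i-r_i$ $(i=1,\dots,I)$.

2) Scan them in increasing order, updating $G$, up to the first value $q$ with $\beta G(q)\le Ip$.

3) Evaluate (3.4) at $\lfloor q/\beta\rfloor$ and $\lceil q/\beta\rceil$, call the better point $x^*$, and return $(x^*,\hat z(x^*))$.

Step 2 is correct because $G$ changes only at the listed numbers. The procedure takes $O(I\log I)$ arithmetic operations, roundings and comparisons, whereas the search in [1] may evaluate $\varphi$ at all $\bar M+1$ points.

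### 4.2 A remark on several variables

In [1], a function $g$ on $\mathbb Z^n$ is called discrete convex if $g(x)+g(x+2v)\ge2g(x+v)$ for all $x$ and all nonzero $v\in\{-1,0,1\}^n$. A local minimum is a point that no such step $v$ improves. For a set $W$ of $n$ linearly independent steps, condition (R1) of [1] requires
$$g(x+w+w')-g(x+w')\ge g(x+w)-g(x)$$
for all $x$ and all distinct $w,w'\in W$.

Theorem 3.3 of [1], which is not used in the fleet mix problem, asserts that under these conditions a local minimum $x$ is optimal on $x+\operatorname{cone}\{W\}$. This fails if $\operatorname{cone}\{W\}$ is the usual convex cone.

**Example 4.1** On $\mathbb Z^2$, let $s=x_1+x_2$, $d=x_1-x_2$ and
$$g(x_1,x_2)=F(s)+4d(d-1),\qquad F(s)=\begin{cases}|s|&\text{if $s$ is even},\\ |s-3|-1&\text{if $s$ is odd}.\end{cases}$$

Along a diagonal, either $s$ is constant, or $d$ is constant and $s$ keeps its parity. In both cases $g$ is the restriction of a convex function. Next, $F(s)-|s|$ vanishes for even $s$ and lies in $[-4,2]$ for odd $s$, so the second differences of $F$ are at least $-8$. Along a coordinate direction, the term $4d(d-1)$ has second difference $8$. Hence $g$ is discrete convex.

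For $W=\{(1,1),(1,-1)\}$, condition (R1) holds with equality, since one step changes only $s$ and the other only $d$. The origin is a local minimum, because $g(0,0)=0$, $F(s)\ge0$ for $|s|\le2$, and $d(d-1)\ge0$ for integer $d$. However,
$$g(2,1)=-1\qquad\text{and}\qquad(2,1)=\tfrac32(1,1)+\tfrac12(1,-1)\in\operatorname{cone}\{W\}.$$

The argument in [1] moves by steps of $W$, so it reaches only nonnegative integer combinations of those steps. The example does not contradict the statement restricted to such combinations.
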